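# A characterization of the cost of sampling on the strongly reachable subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the optimal cost of a singular linear quadratic problem is recovered by inputs that are held constant on intervals of length $h$. The system is assumed stabilizable, left-invertible and free of invariant zeros on the imaginary axis. For every initial state, the loss is either $O(h^2)$ or of exact order $h^\gamma$, and we give $\gamma$ in closed form in terms of the admissible impulsive inputs. The worst exponent $\theta$ can be read from the transfer matrix. It equals $1$ for single-input systems, but with two inputs it takes every rational value in $(0,1]$. For $\theta<1$ we compute the leading constant of the loss summed over a normalized family of states. We also find the sharp number of hold intervals of unequal length needed to approximate a strongly reachable jump.

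## 1. Introduction

When some inputs are not penalized in a linear quadratic (LQ) problem, the optimal trajectory generally begins with a jump. Hautus and Silverman [1] showed that this jump lies in the strongly reachable subspace $\mathcal R_s$ and is produced by an impulsive input; see also [2]. Qais, Bhawal and Pal [3] described the admissible impulsive inputs as the kernel of a matrix of Markov parameters. They proved that, for a left-invertible system, each state of $\mathcal R_s$ comes from exactly one such input. A digital controller cannot apply that input, because it holds its value for a sampling period $h$. How much cost does this add, and can the answer be read from the impulsive input that is being imitated?

For regular problems the effect of sampling is well understood. The Riccati matrices converge, and second-order convergence is classical; see [4] and the account in [5, Remark 5]. Trentelman and Stoorvogel [6] proved convergence of the optimal $H_2$ performance in a setting that includes singular problems, and Oishi [7] studied convergence for general samplers and holds. Chen, Hara, Qiu and Middleton [8] expressed the sampled step-tracking cost through the aliasing caused by the sampler and hold. Other regularizations of the singular problem have also been quantified, namely a small input penalty [9] and a bound on the input norm [10]. In the latter work, Guerra and Sarychev stratify the boundary data by a degree of singularity. We know of no result that gives the rate of convergence under sampling for a general multi-input singular problem.

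The following system shows what can happen:
$$\dot x_1=u_1,\qquad \dot x_2=x_1,\qquad y=\operatorname{col}(x_1-u_2,\;x_2). \tag{1}$$
The infimum of $\int_0^\infty|y|^2$ is zero for every initial state. We shall see that under sampling it is asymptotic to $3^{-1/4}h^{1/2}$ from $\operatorname{col}(0,1)$, and of order $h^{3/2}$ from $\operatorname{col}(1,0)$. The staircase $u_2$ has to cancel the ramp $x_1$, and this forces the jump to be spread over many sampling periods.

In this paper we treat all stabilizable, left-invertible systems without invariant zeros on the imaginary axis. Theorem 3.1 gives the exponent of every initial state whose loss is not $O(h^2)$, with matching upper and lower bounds. Theorem 3.4 obtains the worst exponent $\theta$ from $G(-s)^TG(s)$, the matrix from which [3] obtains $\dim\mathcal R_s$. Theorem 3.6 gives a leading constant when $\theta<1$. Theorem 4.1 shows that finitely many extra hold intervals of freely chosen lengths restore the bound $O(h^2)$. It also shows that reproducing a jump can take exponentially many such intervals.

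## 2. Notation and Preliminaries

### 2.1 Notation

The symbol $|\cdot|$ denotes a Euclidean or induced matrix norm, and $\|\cdot\|$ denotes the norm of $L^2=L^2(0,\infty)$. The Laplace transform of $u$ is $\hat u$. It identifies $L^2$ with the Hardy space $\mathcal H_2$. The degree of a rational matrix is its order of growth at infinity, with $\deg0=-\infty$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ independent of $h$ and of the signals involved. We write $a\asymp b$ if also $b\lesssim a$. Throughout, $h>0$ is sufficiently small.

### 2.2 Admissible impulsive inputs and the strongly reachable subspace

Consider the system
$$\Sigma:\quad \dot x=Ax+Bu,\qquad y=Cx+Du,$$
with $n$ states, $m$ inputs and $p$ outputs. Its transfer matrix is $G(s)=\sum_{k\ge0}G_ks^{-k}$, where $G_0=D$ and $G_k=CA^{k-1}B$. The following assumptions hold throughout.

* **(A1)** $(A,B)$ is stabilizable.
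* **(A2)** $\begin{bmatrix}A-sI&B\\C&D\end{bmatrix}$ has full column rank for every imaginary $s$.
* **(A3)** The problem is singular, that is, $d:=\dim\ker D\ge1$.

By (A2), $G$ is left-invertible. Every $G_k$ with $k>n$ is a linear combination of $G_1,\dots,G_n$, so $\bigcap_{k\le n}\ker G_k=\{0\}$.

We identify the impulsive input $\sum u_i\delta^{(i)}$ with the polynomial $U=\sum u_is^i$. It is *admissible* if $GU$ is strictly proper, that is, if
$$\sum_{k\ge0}G_ku_{i+k}=0\quad\text{for all }i\ge0. \tag{2}$$
For $\deg U<k$, the coefficient matrix of (2) is the Markov parameter matrix $\mathcal M_k$ of [3]. The admissible inputs form a space $\mathcal U$, whose dimension $f$ is finite because $G$ is left-invertible. Define
$$\kappa U:=\sum_iA^iBu_i,\qquad \sigma U:=(U-u_0)/s .$$
The input $U$ makes the state jump by $\kappa U$, and $\mathcal R_s=\kappa\,\mathcal U$.

**Proposition 2.1** ([3, Lemmas 4.1 and 4.4, Theorem 4.2]). *Let the columns of $\operatorname{col}(N_0,\dots,N_{f-d})$ be a basis of $\ker\mathcal M_{f-d+1}$. Then:*

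1. *$\mathcal U=\{\sum_{i=0}^{f-d}N_ivs^i: v\in\mathbb R^f\}$, and $\sigma\mathcal U\subseteq\mathcal U$.*
2. *The map $\kappa:\mathcal U\to\mathcal R_s$ is an isomorphism.*

For a polynomial $Z$ and $\xi\in\mathbb R^m$, the definitions give
$$\kappa(sZ+\xi)=A\kappa Z+B\xi,\qquad sZ+\xi\in\mathcal U\iff Z\in\mathcal U\text{ and }C\kappa Z+D\xi=0. \tag{3}$$

### 2.3 The singular LQ problem and its sampled version

An input $u\in L^2$ is *stabilizing* for an initial state if the state trajectory lies in $L^2$. It is *sampled* if it is constant on each interval $[jh,(j+1)h)$. It is *elementary* if $\hat u$ is rational. Let $V(x)$ be the infimum of $\|y\|^2$ over the stabilizing inputs for $x$, and let $V_h(x)$ be the infimum over the sampled ones. We call $V_h-V$ the *cost of sampling*.

Fix $F$ such that $A_F=A+BF$ is Hurwitz. Put $A_h=e^{Ah}$ and $B_h=\int_0^he^{At}B\,dt$. Since $A_h+B_hF=I+hA_F+O(h^2)$, a Lyapunov norm for $A_F$ gives
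$$|A_h+B_hF|\le1-ch\quad\text{for some }c>0. \tag{4}$$
In particular, $V_h$ is finite.

Let $\mathcal Y$ be the closure in $L^2$ of the outputs of the stabilizing inputs for the zero state. Define $\mathcal Y_h$ in the same way with sampled inputs. The outputs for any other state form a translate of those for the zero state. Hence $V$ and $V_h$ are squared distances to $\mathcal Y$ and $\mathcal Y_h$, and they are quadratic forms $x^TPx$ and $x^TP_hx$.

Put $M=I+F(sI-A_F)^{-1}B$. The stabilizing inputs for the zero state are $\hat u=M\hat v$, where $v=u-Fx$ ranges over $L^2$. Write $GM=J/\chi$ with $\chi=\det(sI-A_F)$. By (A2), the polynomial matrix $J$ has full column rank on the imaginary axis. Polynomial spectral factorization [11, Proposition 5.6] therefore gives a square $R$ with Hurwitz determinant such that $J(-s)^TJ(s)=R(-s)^TR(s)$. Set
$$G_{\rm in}=JR^{-1},\qquad G_{\rm out}=R/\chi,\qquad H=MG_{\rm out}^{-1}.$$
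The matrices $G_{\rm in}$ and $G_{\rm out}$ are proper and stable, and on the imaginary axis
$$GH=G_{\rm in},\qquad G_{\rm in}^*G_{\rm in}=I,\qquad HH^*=(G^*G)^{-1}. \tag{5}$$
For large $k$, the space $G_{\rm out}\mathcal H_2$ contains the dense subspace $(s+1)^{-k}\mathcal H_2$. Thus $\mathcal Y=G_{\rm in}\mathcal H_2$.

Let $\mathcal S$ be the subspace of states that have an elementary stabilizing input with output orthogonal to $\mathcal Y$. Such an input is optimal. The next facts belong to the classical theory [1, 2], and we prove them in the form that we need.

**Proposition 2.2.**

1. *Every stabilizing input for a state in $\mathcal R_s$ has its output in $\mathcal Y$.*
2. *Every $y\in\mathcal Y$ with rational $\hat y$ is the output of an elementary stabilizing input for some state in $\mathcal R_s$.*
3. *$\mathbb R^n=\mathcal S\oplus\mathcal R_s$.*

*Proof.* We use the fact that the strictly proper part of $(sI-A)^{-1}BU$ is $(sI-A)^{-1}\kappa U$.

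**1.** For the state $\kappa U$ with $U\in\mathcal U$, we have $\hat y=G(U+\hat u)=G_{\rm in}w$, where $w=G_{\rm out}M^{-1}(U+\hat u)$. Here $M^{-1}(U+\hat u)$ is a polynomial plus $\hat u-F\hat x$. So $w$ is a polynomial plus an element of $\mathcal H_2$. The polynomial vanishes, because $|w|=|\hat y|$ on the axis.

**2.** Write $\hat y=G_{\rm in}w$, and split $Hw=U+\hat u$ into its polynomial and strictly proper parts. Then $GU=\hat y-G\hat u$ is strictly proper, so $U\in\mathcal U$. From the state $\kappa U$, the input $u$ produces $y$. The transform of the state is the strictly proper part of $(sI-A_F)^{-1}BG_{\rm out}^{-1}w$. Both this function and $\hat u$ are stable.

**3.** Given a state, apply the feedback $F$ and project the output onto $\mathcal Y$. The projection has a rational transform. Subtracting the trajectory given by Statement 2 leaves a state in $\mathcal S$. If $\kappa U\in\mathcal S$ with $U\in\mathcal U$, the corresponding output lies in $\mathcal Y\cap\mathcal Y^\perp$. Then $G(U+\hat u)=0$, and so $U=0$. ∎

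## 3. Characterization of the cost of sampling

We first find the exponent of each initial state. We then obtain the worst exponent, and a leading constant, from the transfer matrix.

### 3.1 The exponent of a state from its admissible impulsive input

Suppose that the term $u_i\delta^{(i)}$ is spread over a time $T$. Its slope is then of size $T^{-i-2}$. Holding it creates a ripple, which reaches the output through $G_k$ with amplitude $h^{k+1}T^{-i-2}|G_ku_i|$. Asking that this stay bounded for $T=h^a$ leads to the spaces
$$\mathcal U[a]:=\{U\in\mathcal U:\ G_ku_i=0\text{ whenever }k+1<a(i+2)\},$$
$$\mathcal F_\gamma:=\sum_{q=0}^{f-d}\sigma^q\,\mathcal U\!\left[\frac{\gamma}{2q+1}\right]. \tag{6}$$

Only the conditions with $k\le n$ and $i\le f-d$ matter. Hence $\mathcal F_\gamma$ is a decreasing, left-continuous family with finitely many jumps, all at rational points. It equals $\mathcal U$ for small $\gamma$. We denote right limits by $\mathcal U[a+]$ and $\mathcal F_{\gamma+}$. They are obtained by replacing $<$ with $\le$ in the definition of $\mathcal U[a]$. Define
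$$\gamma(U):=\max\{\gamma\in(0,2]:U\in\mathcal F_\gamma\}.$$
Choose a basis $U_1,\dots,U_f$ of $\mathcal U$ that contains a basis of every $\mathcal F_\gamma$ with $\gamma\le2$.

**Theorem 3.1.** *Assume (A1)–(A3). Write $x=x_s+\kappa U$, with $x_s\in\mathcal S$ and $U=\sum_jc_jU_j$. Then the following hold.*

1. *Uniformly in $x$,*
$$V_h(x)-V(x)+h^2|x|^2\ \asymp\ h^2|x_s|^2+\sum_{j=1}^fh^{\gamma(U_j)}c_j^2 .$$
2. *For fixed $x$, the cost of sampling is of exact order $h^{\gamma(U)}$ if $\gamma(U)<2$. It is $O(h^2)$ if $\gamma(U)=2$.*

The proof comes after two lemmas. The first constructs good sampled inputs.

**Lemma 3.2.**

1. *Let $\tilde x$, $u$ and their derivatives lie in $L^2$, and put $g=\dot{\tilde x}-A\tilde x-Bu$. Some sampled stabilizing input for $\tilde x(0)$ has an output $y_h$ with*
$$\|y_h-C\tilde x-Du\|\lesssim\|g\|+\sum_{k=0}^nh^{k+1}\|G_k\dot u\|.$$
2. *If $a>0$, $q\ge0$ and $W\in\mathcal U[a]$, then $V_h(\kappa\sigma^qW)=O(h^{(2q+1)a})$.*

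*Proof.* **1.** Divide the time axis into blocks of $n$ sampling intervals. On each block, let $u_h$ be the sampled function with the same moments of orders $0,\dots,n-1$ as $u$. It exists and is unique. Indeed, a nonzero function with $n$ steps changes sign at most $n-1$ times, so it cannot be orthogonal to all polynomials of degree less than $n$.

Put $e_0=u_h-u$ and $e_{k+1}(t)=\int_0^te_k$. Then $e_1,\dots,e_n$ vanish at the ends of every block. The map $u\mapsto u_h$ reproduces constants and commutes with constant matrices. The Poincaré inequality and scaling therefore give, for every constant matrix $K$,
$$\|Ke_k\|\lesssim h^{k+1}\|K\dot u\|\qquad(0\le k\le n).$$
The function $\bar x=\tilde x+\sum_{k=1}^nA^{k-1}Be_k$ starts at $\tilde x(0)$ and satisfies
$$\dot{\bar x}=A\bar x+Bu_h+\bar g,\qquad C\bar x+Du_h=C\tilde x+Du+\sum_{k=0}^nG_ke_k,$$
where $\bar g=g-A^nBe_n$. Since $\|\dot u\|\lesssim\sum_{k\le n}\|G_k\dot u\|$, the norm of $\bar g$ obeys the claimed bound.

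To remove $\bar g$, solve $\dot z=Az+Bv-\bar g$ with $z(0)=0$ and $v(t)=Fz(jh)$ on $[jh,(j+1)h)$. By (4) and Young's inequality, $\|z\|+\|v\|\lesssim\|\bar g\|$. The input $u_h+v$ has the trajectory $\bar x+z$ and satisfies the claim.

**2.** Let $T=h^a$. Choose a smooth, compactly supported $\varphi$ on $[0,\infty)$ that equals $t^q/q!$ near $0$, and put $b(t)=T^q\varphi(t/T)$. Then $\|b^{(i)}\|\lesssim T^{q-i+1/2}$. With $W=\sum w_is^i$ and $z_i=\kappa\sigma^iW$, define
$$\tilde x=\sum_{i\ge0}z_ib^{(i)},\qquad u=\sum_{i\ge0}w_ib^{(i+1)}.$$
By (3), $z_i=Az_{i+1}+Bw_i$ and $Cz_{i+1}+Dw_i=0$. Hence
$$\tilde x(0)=z_q,\qquad g=-Az_0b,\qquad C\tilde x+Du=Cz_0b.$$
If $G_kw_i\ne0$, then $h^{k+1}\le T^{i+2}$. Therefore $h^{k+1}\|G_k\dot u\|=O(T^{q+1/2})$, and Statement 1 gives $V_h(z_q)=O(T^{2q+1})$. ∎

The second lemma shows that no combination of time scales does better. Its proof uses the dyadic decomposition familiar from trace theorems for Sobolev spaces.

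**Lemma 3.3.** *For fixed $0<\gamma<2$ and all $U\in\mathcal U$,*
$$V_h(\kappa U)\gtrsim h^\gamma\operatorname{dist}(U,\mathcal F_{\gamma+})^2 .$$

*Proof.* Take any sampled stabilizing input $u$ for $\kappa U$, and put $\varepsilon=\|y\|$ and $Q=f-d$.

*Step 1: the jumps of the input.* On each sampling interval, $y$ solves the differential equation with characteristic polynomial $s\det(sI-A)$. After rescaling to $[0,1]$, the coefficients of this equation are continuous in $h\in[0,1]$. By compactness, for $k\le n$, the values of $h^{2k+1}|y^{(k)}|^2$ at the two ends are bounded by a constant times the integral of $|y|^2$ over the interval.

Let $\Delta_j$ be the jump of $u$ at $jh$. Since $y^{(k)}=CA^kx+G_ku$ jumps there by $G_k\Delta_j$, we get
$$\sum_{j\ge1}|G_k\Delta_j|^2\lesssim h^{-2k-1}\varepsilon^2\qquad(0\le k\le n). \tag{7}$$

*Step 2: the trajectory as a path in $\mathcal U$.* By Proposition 2.1, we can write uniquely $x(t)=\kappa X(t)+x^\perp(t)$, with $X(t)=\sum_iX_i(t)s^i\in\mathcal U$ and $x^\perp(t)\perp\mathcal R_s$. The quantities $\dot x^\perp$ and $\dot X-sX-u$ are fixed linear functions of $(x,u)$. By (3), they vanish whenever $x^\perp=0$ and $y=0$. Hence
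$$|\dot x^\perp|+|\dot X-sX-u|\lesssim|x^\perp|+|y|.$$
Since $x^\perp(0)=0$, Gronwall's inequality gives $|x^\perp|\lesssim\varepsilon$ on $[0,1]$.

For $i<0$, let $X_i$ be the distribution $u^{(-1-i)}$ on $(0,1)$. Then, for every integer $i$,
$$\dot X_i=X_{i-1}+g_i,\qquad\|g_i\|_{L^2(0,1)}\lesssim\varepsilon, \tag{8}$$
and only finitely many $g_i$ are nonzero.

*Step 3: estimates at one time scale.* For $\psi\in C_c^\infty(0,1)$ and $0<T\le1$, write $\psi_T(t)=T^{-1}\psi(t/T)$. Put $Y_i=\sum_{k\ge0}G_kX_{i+k}$, which is a finite sum. By (2), $Y_i=0$ for $i\ge0$. By (8), $Y_{i-1}=\dot Y_i-\sum_kG_kg_{i+k}$. So $Y_{-j}$ is a sum of derivatives of order less than $j$ of functions of norm $O(\varepsilon)$. For each fixed $\psi$ this gives
$$|\langle Y_{-j},\psi_T\rangle|\lesssim\varepsilon T^{1/2-j}\qquad(1\le j\le Q+1). \tag{9}$$

Now fix $\phi\in C_c^\infty(0,1)$ with integral $1$ and with vanishing moments of orders $1,\dots,Q+1$. Take $\psi=\phi_{1/2}-\phi$. The first $Q+2$ primitives of $\psi$ have compact support in $(0,1)$.

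For $-1\le i\le Q$, integrate $\langle X_i,\psi_T\rangle$ by parts $i+2$ times, using (8). The terms containing the $g_j$ are $O(\varepsilon T^{1/2})$. The remaining term pairs $X_{-2}=\sum_j\Delta_j\delta(t-jh)$ with a function of size $O(T^{i+1})$ supported in $(0,T)$. That interval contains at most $T/h$ sampling instants. By (7) and the Cauchy–Schwarz inequality,
$$|G_k\langle X_i,\psi_T\rangle|\lesssim\varepsilon h^{-k-1}T^{i+3/2}+\varepsilon T^{1/2}\qquad(i\ge-1,\ k\le n). \tag{10}$$
For $i>Q$ the left side is zero.

*Step 4: each scale lies near one summand of (6).* For $0\le q\le Q$, put $a_q=\gamma/(2q+1)$ and $T_q=h^{a_q}$. Put $T_{-1}=0$ and $\eta=\varepsilon h^{-\gamma/2}$. Then $\varepsilon=\eta T_q^{q+1/2}$ for every $q\ge0$.

Let $T_{q-1}<T\le T_q$, and define
$$W=\sum_{i\ge0}w_is^i,\qquad w_i=\langle X_{i-q},\psi_T\rangle .$$
This polynomial has bounded degree, and $\sigma^qW=\langle X,\psi_T\rangle$. We estimate how far it is from satisfying the two families of equations that define $\mathcal U[a_q+]$.

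First, $\sum_kG_kw_{i+k}=\langle Y_{i-q},\psi_T\rangle$. This is zero for $i\ge q$. For $i<q$, by (9), it is bounded by a constant times
$$\varepsilon T^{1/2-q}=\eta\,(T_{q-1}/T)^{q-1/2}\le\eta\,(T_{q-1}/T)^{1/2}.$$

Second, suppose that $k\le n$ and $k+1\le a_q(i+2)$. Since $\gamma<2$, we have $a_qq<1$, and so $i-q\ge-1$. Also $h^{-k-1}\le T_q^{-i-2}$. Therefore (10) gives
$$|G_kw_i|\lesssim\eta\,(T/T_q)^{i-q+3/2}+\varepsilon T^{1/2}\lesssim\eta\,(T/T_q)^{1/2}.$$

These are finitely many linear equations, and they do not depend on $h$ or $T$. Their residuals therefore bound the distance from $W$ to $\mathcal U[a_q+]$. Applying $\sigma^q$, we obtain
$$\operatorname{dist}\big(\langle X,\psi_T\rangle,\mathcal F_{\gamma+}\big)\lesssim\eta\left[(T_{q-1}/T)^{1/2}+(T/T_q)^{1/2}\right]. \tag{11}$$

*Step 5: summation.* Form $W$ once more, now with $q=Q+1$, $T=T_Q$ and $\phi$ in place of $\psi$. By (9), it lies within $O(\eta)$ of $\mathcal U$. Since $\sigma^{Q+1}\mathcal U=\{0\}$, it follows that $|\langle X,\phi_{T_Q}\rangle|\lesssim\eta$. By continuity of $X$,
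$$U=X(0)=\langle X,\phi_{T_Q}\rangle+\sum_{j\ge0}\langle X,\psi_{2^{-j}T_Q}\rangle .$$
In each range $(T_{q-1},T_q]$, the bounds (11) form geometric series with sum $O(\eta)$. Hence $\operatorname{dist}(U,\mathcal F_{\gamma+})\lesssim\eta=h^{-\gamma/2}\|y\|$. Taking the infimum over $u$ proves the lemma. ∎

*Proof of Theorem 3.1.* Let $y^*\perp\mathcal Y$ be the optimal output for $x_s$. By Proposition 2.2, every stabilizing input for $x$ has its output in $y^*+\mathcal Y$. Thus $V(x)=\|y^*\|^2$, and $V_h(x)-V(x)$ is the infimum of $\|y-y^*\|^2$ over the sampled stabilizing inputs.

Apply Lemma 3.2(1), with $g=0$, to the optimal trajectories of a basis of $\mathcal S$. This gives a sampled stabilizing input for $x_s$ whose output is within $O(h|x_s|)$ of $y^*$. By linearity,
$$\left|\sqrt{V_h(x)-V(x)}-\sqrt{V_h(\kappa U)}\right|\lesssim h|x_s|.$$
By (6) and Lemma 3.2(2), $V_h(\kappa U)\lesssim\sum_jh^{\gamma(U_j)}c_j^2$. By Lemma 3.3, $V_h(\kappa U)\gtrsim h^{\gamma(U_j)}c_j^2$ whenever $\gamma(U_j)<2$. These estimates give Statement 1. Statement 2 follows, because for $U\ne0$ the number $\gamma(U)$ is the least $\gamma(U_j)$ with $c_j\ne0$. ∎

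### 3.2 The worst exponent from the transfer matrix

With $N_i$ as in Proposition 2.1, define
$$\theta:=\min\left\{\frac{k+1}{i+2}:\ G_kN_i\ne0\right\},\qquad 2r_k:=\deg\Big(G_k\big[G(-s)^TG(s)\big]^{-1}G_k^T\Big).$$

**Theorem 3.4.** *Assume (A1)–(A3). Then the following hold.*

1. *$\dfrac1{f-d+1}\le\theta\le1$. Moreover, $\theta=1$ if and only if $\mathcal U$ is spanned by monomials $us^i$. This is always the case when $m=1$.*
2. *$|P_h-P|\asymp h^\theta$.*
3. *$\theta=\min\left\{\dfrac{k+1}{r_k+1}:\ 0\le k\le n,\ r_k\ge1\right\}$.*
4. *Among systems with $m=p=2$, every rational number in $(0,1]$ occurs as $\theta$. The lower bound in Statement 1 is attained for every value of $f-d$.*

*Proof.* **1.** By (2), $DN_{f-d}=0$. So the ratios with $k=0$ are at least $1/(f-d+1)$. The other ratios are at least $2/(f-d+2)\ge1/(f-d+1)$.

Next, $\theta\ge1$ says that $G_ku_i=0$ for all $k\le i$ and all $U\in\mathcal U$. This means that every monomial of every admissible input is admissible. If $\theta>1$, the same equations hold for $k\le i+1$, and then $s\,\mathcal U\subseteq\mathcal U$. That is impossible, because $1\le d\le f<\infty$. When $m=1$, the space $\mathcal U$ consists of all polynomials of degree less than $-\deg G$.

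**2.** We have $\mathcal F_\theta=\mathcal U[\theta]=\mathcal U$ and $\mathcal U[\theta+]\ne\mathcal U$. If $U\in\sigma\mathcal U$ and $G_ku_i\ne0$, then $k+1\ge\theta(i+3)>\theta(i+2)$. Thus $\sigma\mathcal U\subseteq\mathcal U[\theta+]$, and $\mathcal F_{\theta+}=\mathcal U[\theta+]$. The least exponent in Theorem 3.1 is therefore $\theta$.

**3.** By (5), $r_k=\deg(G_kH)$. We claim that $\mathcal U$ consists of the polynomial parts of the functions $Hw$, with $w$ rational and strictly proper. Such a part is admissible because $GHw=G_{\rm in}w$ is strictly proper. Conversely, if $U\in\mathcal U$, then $w=H^{-1}U$ satisfies $|w|=|GU|$ on the axis, and so it is strictly proper.

It follows that the largest $i$ with $G_kN_i\ne0$ is $r_k-1$, and that there is no such $i$ if $r_k\le0$. Indices $k>n$ do not affect the minimum.

**4.** For integers $1\le\alpha\le\beta$, take a minimal realization of
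$$G=\begin{bmatrix}s^{-\alpha}&-s^{1-\alpha}\\ s^{-\beta}&0\end{bmatrix},\qquad G^{-1}=\begin{bmatrix}0&s^\beta\\-s^{\alpha-1}&s^{\beta-1}\end{bmatrix}. \tag{12}$$
It has no finite zeros because $G^{-1}$ is polynomial, and (A1)–(A3) hold. The nonzero Markov parameters have indices $\alpha-1$, $\alpha$ and $\beta$. We find $r_{\alpha-1}=\beta-1$ and $r_\alpha=r_\beta=\beta$. Hence $\theta=\alpha/\beta$. For $\alpha=1$ we have $d=1$ and $f=\beta$. ∎

**Remark 3.5.** System (1) is the case $\alpha=1$, $\beta=2$. Its admissible inputs are spanned by $W=\operatorname{col}(s,1)$ and $\sigma W$, with exponents $1/2$ and $3/2$. The continuous-time feedback $u_2=x_1+v_2$ leaves $\mathcal R_s$, $P$ and the orders of the zeros at infinity unchanged, but it changes $\theta$ from $1/2$ to $1$. These invariants therefore do not determine the cost of sampling.

### 3.3 The leading constant from the transfer matrix

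Let $\Pi$ be the orthogonal projection onto $(\operatorname{img}D)^\perp$. By (3), the kernel of $\Pi C$ on $\mathcal R_s$ is $\kappa\sigma\mathcal U$. It has codimension $d$, because the kernel of $\sigma$ on $\mathcal U$ is $\ker D$. We may therefore choose $x^1,\dots,x^d\in\mathcal R_s$ such that the vectors $\Pi Cx^j$ are orthonormal. Define
$$\Theta(\omega)=\frac{G(\mathrm i\omega)^*G(\mathrm i\omega)}{\omega^2},\qquad\Theta_h(\omega)=\sum_{l\in\mathbb Z}\Theta\Big(\omega+\frac{2\pi l}h\Big),\qquad\Lambda_h=\log\frac{\det\Theta_h}{\det\Theta}\ge0 .$$

**Theorem 3.6.** *Assume (A1)–(A3) and $\theta<1$. Then the following hold.*

1. *For real $\nu\ne0$, the limit $\Phi(\nu)=\lim_{h\to0}\exp\Lambda_h(\nu h^{-\theta})$ exists. It is a nonconstant polynomial with $\Phi\ge1$ and $\Phi(0)=1$.*
2. *We have*
$$\lim_{h\to0}h^{-\theta}\sum_{j=1}^dV_h(x^j)=\frac1{2\pi}\int_{-\infty}^\infty\frac{\log\Phi(\nu)}{\nu^2}\,d\nu .$$

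The proof rests on a determinant identity of Szegő type. Related aliasing formulas for step tracking appear in [8].

Fix a real $\lambda$ larger than the spectral radius of $A$. For $\eta\in\mathbb R^m$, let $\hat y_\eta=\sqrt{2\lambda}\,G_{\rm in}\eta/(s+\lambda)$, so that $y_\eta\in\mathcal Y$ and $\|y_\eta\|=|\eta|$. Define a symmetric matrix $E_h$ and a Poisson integral by
$$\eta^TE_h\eta=\operatorname{dist}(y_\eta,\mathcal Y_h)^2,\qquad \mathcal P[g]=\frac\lambda\pi\int_{-\infty}^\infty\frac{g(\omega)\,d\omega}{\lambda^2+\omega^2}.$$

**Lemma 3.7.** *$-\log\det(I-E_h)=\mathcal P[\Lambda_h]+O(h)$.*

*Proof.* Put $\zeta=e^{-sh}$, $\zeta_0=e^{-\lambda h}$ and
$$M_h(\zeta)=I+\zeta F\big(I-\zeta(A_h+B_hF)\big)^{-1}B_h .$$
By (4), the sampled stabilizing inputs for the zero state are $\hat u=s^{-1}(1-\zeta)M_h(\zeta)v(\zeta)$, with $v$ in the Hardy space of the disc. Folding Parseval's integral onto one period shows that $\|y\|^2$ is the mean of $v^*\Omega v$ over the unit circle, where
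$$\Omega=h^{-1}|1-\zeta|^2M_h^*\Theta_hM_h .$$
The weight $\Omega$ is rational in $\zeta$ and bounded on the circle, because the cost of one sampling interval is a quadratic form in $(x(jh),u(jh))$. It is positive definite almost everywhere. Hence $\Omega=R_h^*R_h$ for a real rational outer matrix $R_h$, and the functions $R_hv$ are dense in the Hardy space.

By (5), $\langle y,y_\eta\rangle=\sqrt{2\lambda}\,\eta^TH(\lambda)^{-1}\hat u(\lambda)$. The squared norm of this functional on $\mathcal Y_h$ is $\eta^T(I-E_h)\eta$. Evaluation at $\zeta_0$ has squared norm $(1-\zeta_0^2)^{-1}$. Therefore
$$I-E_h=\frac{2(1-\zeta_0)^2}{\lambda(1-\zeta_0^2)}KK^T,\qquad K=H(\lambda)^{-1}M_h(\zeta_0)R_h(\zeta_0)^{-1}.$$

Let $\mu$ run over the eigenvalues of $A$ in the open right half-plane, with multiplicity. These are the zeros of $\det H$ there, and the numbers $e^{-\mu h}$ are the zeros of $\det M_h$ in the open disc. On $2\pi/h$-periodic functions, $\mathcal P$ is the Poisson integral of the disc at $\zeta_0$. The Poisson–Jensen formula gives
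$$2\log|\det H(\lambda)|=-\mathcal P[\log\det\Theta]-2m\log\lambda+b_0,$$
$$2\log|\det (M_hR_h^{-1})(\zeta_0)|=-\mathcal P[\log\det\Theta_h]+m\log h-2m\log(1-\zeta_0)+b_h,$$
where
$$b_0=2\sum_\mu\log\left|\frac{\lambda-\mu}{\lambda+\bar\mu}\right|,\qquad b_h=2\sum_\mu\log\left|\frac{\sinh((\lambda-\mu)h/2)}{\sinh((\lambda+\bar\mu)h/2)}\right|=b_0+O(h^2).$$
Combining these formulas, we get
$$-\log\det(I-E_h)=\mathcal P[\Lambda_h]+m\log\frac{1-e^{-2\lambda h}}{2\lambda h}+b_0-b_h .$$
The last three terms sum to $O(h)$. ∎

*Proof of Theorem 3.6.* **1.** Put $\omega_l=\omega+2\pi l/h$. By (5),
$$\Lambda_h(\omega)=\log\det\Big(I+\sum_{l\ne0}S_l^*S_l\Big),\qquad S_l=\frac{\omega}{\omega_l}G(\mathrm i\omega_l)H(\mathrm i\omega).$$
By the Cayley–Hamilton theorem, $G(z)=\sum_{k=0}^n\rho_k(z)G_k$, with scalar functions $\rho_k$ such that $z^k\rho_k(z)\to1$ at infinity.

By Theorem 3.4(3), $\deg(sG_kH)\le(k+1)/\theta$, with equality for some $k\le n$. Let $\mathcal K$ be the set of those $k$. For $k\in\mathcal K$, let $\Gamma_k$ be the leading coefficient of $sG_kH$. With $\nu=\omega h^\theta$, we have
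$$|S_l|\lesssim|l|^{-1}\sum_{k=0}^n|\nu|^{(k+1)/\theta}\qquad(1\le|\omega|\le\pi/h). \tag{13}$$
For fixed $\nu\ne0$, we have $h\omega_l\to2\pi l$, because $\theta<1$. Dominated convergence in $l$ gives
$$\Phi(\nu)=\det\Big(I+\sum_{l\ne0}\tilde S_l^*\tilde S_l\Big),\qquad\tilde S_l=\sum_{k\in\mathcal K}\frac{(\mathrm i\nu)^{(k+1)/\theta}}{(2\pi\mathrm il)^{k+1}}\,\Gamma_k .$$
The exponents of $\nu$ are distinct positive integers and the $\Gamma_k$ are nonzero. This proves Statement 1.

**2.** We split $\mathcal P[\Lambda_h]$ into three ranges.

* On $|\omega|\le1$ we have $|S_l|\lesssim h/|l|$, so this range contributes $O(h^2)$.
* On $|\omega|\ge\pi/h$ we have $-\log\det\Theta\lesssim\log|\omega|$. Also, $\Theta_h=\Theta+O(h^2)$ on the central period. So the integral of $\log^+\det\Theta_h$ over any period is at most $m\int_{\mathbb R}\log(1+|\Theta|)<\infty$. This range contributes $O(h\log(1/h))$.
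* On the remaining range we substitute $\nu=\omega h^\theta$. By (13), dominated convergence applies.

Hence
$$h^{-\theta}\mathcal P[\Lambda_h]\to\frac\lambda\pi\int_{-\infty}^\infty\nu^{-2}\log\Phi(\nu)\,d\nu .$$
Since $0\le E_h\le I$, Lemma 3.7 shows that $E_h\to0$ and that $h^{-\theta}\operatorname{tr}E_h$ has the same limit.

It remains to relate $E_h$ to $V_h$. By Proposition 2.2(2), $y_\eta$ is the output of an elementary stabilizing input for some $x_\eta\in\mathcal R_s$. By Lemma 3.2(1), some sampled stabilizing input for $x_\eta$ has output $y_\eta+O(h)$. Thus
$$\operatorname{dist}(y_\eta,\mathcal Y_h)=\sqrt{V_h(x_\eta)}+O(h).$$
Evaluating $y_\eta$ at $t=0$ gives $\sqrt{2\lambda}\,G_{\rm in}(\infty)\eta\in Cx_\eta+\operatorname{img}D$. So the isometry $G_{\rm in}(\infty)$ maps $\mathbb R^m$ into the $m$-dimensional space $\Pi C\mathcal R_s\oplus\operatorname{img}D$, and hence onto it.

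Choose an orthonormal basis $\eta_1,\dots,\eta_m$ that this isometry maps to $\Pi Cx^j$ for $j\le d$, and into $\operatorname{img}D$ for $j>d$. Put $x^j=0$ for $j>d$. Then $x_{\eta_j}-\sqrt{2\lambda}\,x^j\in\kappa\sigma\mathcal U$. On this space $V_h=O(h^{3\theta})$, by Lemma 3.2(2). Therefore
$$\operatorname{tr}E_h=2\lambda\sum_{j=1}^dV_h(x^j)+o(h^\theta),$$
which completes the proof. ∎

For the system (12) with $\alpha<\beta$, we have $\mathcal K=\{\alpha-1\}$ and $\Phi(\nu)=1+c\,\nu^{2\beta}$, where $c=\sum_{l\ne0}(2\pi l)^{-2\alpha}$. The limit in Theorem 3.6 is then
$$\frac{c^{1/(2\beta)}}{\sin(\pi/(2\beta))}.$$
For system (1), $c=1/12$ and $\beta=2$. This gives the constant $3^{-1/4}$ stated in the introduction.

## 4. Hold intervals of unequal length

Call a state *reachable with $L$ holds* if it is the limit of the final states of a sequence of trajectories from the origin with the following properties. Each input is constant on each of at most $L$ consecutive intervals. The total duration tends to zero, and so does the $L^2$ norm of the output over that duration.

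**Theorem 4.1.** *Assume (A1)–(A3), and put $r=f-d+1$. Then the following hold.*

1. *Every state of $\mathcal R_s$ is reachable with $2^r-1$ holds.*
2. *If the uniform grid is preceded by $2^r-1$ hold intervals of freely chosen lengths, then the infimal cost is $V(x)+O(h^2|x|^2)$.*
3. *For every $r\ge1$, there is a system satisfying these assumptions in which some state of $\mathcal R_s$ is not reachable with fewer than $2^r-1$ holds.*

*Proof.* **1.** We show by induction that $2^k-1$ holds suffice for $\kappa U$ when $U\in\mathcal U$ and $\deg U<k$. The case $k=0$ is trivial.

Write $U=sZ+\xi$ and $z=\kappa Z$, and fix $\varepsilon>0$. Use $2^{k-1}-1$ holds to approach $z/\varepsilon$. Then hold the value $\xi/\varepsilon$ for a time $\varepsilon$. Then use $2^{k-1}-1$ holds to approach a further jump by $-z/\varepsilon$. In the limit of the two outer sequences, (3) gives, on the middle interval,
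$$x(t)-z/\varepsilon=\varepsilon^{-1}\int_0^te^{A\tau}\kappa U\,d\tau,\qquad y(t)=C\big(x(t)-z/\varepsilon\big).$$
So the output energy is $O(\varepsilon)$, and the final state is $\kappa U+O(\varepsilon)$. A diagonal sequence with $\varepsilon\to0$ completes the induction.

**2.** From $x=x_s+\kappa U$, approximate the jump $-\kappa U$ by Statement 1. By continuity of $V_h$, the infimal cost is at most $V_h(x_s)$. This equals $V(x)+O(h^2|x|^2)$, by Theorem 3.1 and the equality $V(x_s)=V(x)$.

**3.** Consider
$$\dot x_1=u_1,\quad\dot x_j=x_{j-1}\ \ (2\le j\le r),\qquad y_j=x_j-u_{j+1}\ \ (j<r),\quad y_r=x_r .$$
This system is controllable and has no finite zeros. It has $d=1$ and $f=r$. The admissible input $\operatorname{col}(s^{r-1},\dots,s,1)$ reaches $\operatorname{col}(0,\dots,0,1)$.

Take a sequence that reaches this state with a fixed number of holds. All estimates below are along this sequence, and we pass to subsequences when selecting intervals. On a hold interval $I$ of length $\ell$, the output $y_j$ is a polynomial of degree at most $r$, with bounded $L^2$ norm and with derivative $\dot x_j$. Hence $|\dot x_j|\lesssim\ell^{-3/2}$ on $I$. Writing $\operatorname{osc}$ for maximum minus minimum, we obtain
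$$\sup_I|x_j|\lesssim\ell^{-3/2}\ \ (j<r),\qquad\operatorname{osc}_Ix_j\lesssim\ell^{-1/2}\ \ (j\le r). \tag{14}$$

*Claim.* Let $[t_0,t_1]$ be a union of hold intervals. Suppose that one of them, $I=[t_0',t_1']$, has length $\ell$ and satisfies $\operatorname{osc}_Ix_j\gtrsim1$. Suppose also that $|x_i(t_0)|+|x_i(t_1)|=o(1/\ell)$ for all $i<j$. Then $[t_0,t_1]$ contains at least $2^j-1$ hold intervals.

The claim is trivial for $j=1$. For $j\ge2$, we have $|x_{j-1}|\gtrsim1/\ell$ somewhere on $I$. By (14), this then holds throughout $I$. So $x_{j-1}$ changes by $\gtrsim1/\ell$ on $[t_0,t_0']$. Some hold interval $I'$ in $[t_0,t_0']$, of length $\ell'$, must therefore satisfy $\operatorname{osc}_{I'}x_{j-1}\gtrsim1/\ell$.

By (14), $\ell'\lesssim\ell^2$. For $i<j-1$ it follows that
$$|x_i(t_0)|+|x_i(t_0')|\lesssim\ell^{-3/2}=o(1/\ell').$$
By induction, $[t_0,t_0']$ contains at least $2^{j-1}-1$ hold intervals. The same argument applies to $[t_1',t_1]$, which proves the claim.

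Finally, $x_r$ changes by $1+o(1)$ over the whole trajectory, so $\operatorname{osc}_Ix_r\gtrsim1$ on some hold interval. The states at the two ends are bounded. The claim with $j=r$ gives at least $2^r-1$ intervals. ∎

## 5. Conclusion

Under (A1)–(A3), the cost of sampling in a singular LQ problem is governed by the spaces (6), which are built from the kernel of the Markov parameter matrix and the shift $\sigma$. They give the exact order of the loss for every state whose loss is not $O(h^2)$. The worst exponent $\theta$ is determined by the transfer matrix and can be any rational number in $(0,1]$.

The leading constant was obtained for $\theta<1$, and for the sum over $d$ normalized states. We have not determined the full limit of $h^{-\theta}(P_h-P)$ in general. Systems that are not left-invertible, zeros on the imaginary axis and holds of higher order are not covered.
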